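\documentclass[10pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{On the worst-case distribution of decoupled Gaussian chaos in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the norm of a Gaussian vector, the S-inequality of Lata{\l}a and Oleszkiewicz turns a single quantile into a sharp bound on the distribution beyond it.
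We prove an integrated form of this inequality for decoupled Gaussian chaos of every order $N$ in every normed space. A product of $N$ normal random variables takes the place of a single one.
Together with a matching example, this gives the exact supremum of the cumulative distribution function (CDF) of such a norm when its $q$-th moment is fixed, for all $1\le q<\infty$.
For $q=2$ it shows how far the power-log series of Stojanac, Suess, and Kliesch extends from products to general chaos: for fixed $N$ and small arguments, the worst case departs from the series between its second and third terms.
We also show that their optimized Chernoff bounds for sums of $M$ products lose at most an explicit factor of order $\sqrt M$, and that this factor is sharp.

\medskip
\noindent\textbf{Keywords:}
Gaussian chaos, product distribution, S-inequality, small ball probability, Chernoff bound

\medskip
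\noindent\textbf{AMS subject classifications:}
60E15, 60G15, 60B11, 62E15
\end{abstract}

\section{Introduction and motivation}

A rank-one Gaussian measurement of a tensor $T\in\R^{n_1\times\dots\times n_N}$ is the number $\langle A,T\rangle$, where $A=\xi_1\otimes\dots\otimes\xi_N$ and the $\xi_j$ are independent standard Gaussian vectors.
If $T$ has rank one and unit Frobenius norm, this number is a product of $N$ iid standard Gaussian random variables $g_i$.
With this application in mind, Stojanac, Suess, and Kliesch~\cite{SSK} expanded the CDFs of
\begin{equation}
Y\coloneqq\prod_{i=1}^N g_i^2
\qquad\text{and}\qquad
Z\coloneqq\prod_{i=1}^N|g_i|
\end{equation}
into power-log series and derived Chernoff bounds for sums of independent copies.
In a sensing problem, however, the tensor need not have rank one, and often one has to control $\sup_{T\in\mathcal T}|\langle A,T\rangle|$ for a bounded set $\mathcal T$.
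Such a supremum $W$ is the norm of a decoupled Gaussian chaos with coefficients in a normed space.
We ask how far the results for products remain valid as bounds for all these random variables.

Several estimates of $\PP(W\le r)$ are known under the normalization $\EE W^2=1$.
The Carbery--Wright inequality~\cite{CW} gives $CNr^{1/N}$ in every normed space.
For a single tensor and $N=2$, Bujanovi\'c and Kressner~\cite{BK} obtained $\frac2\pi r(2+\log(1+2/r))$.
For a single tensor of any order, Hu and Paouris~\cite{HP} obtained $r(C\log(1/r))^{N-1}/(N-1)!$ when $r<\e^{-cN}$, even for isotropic log-concave vectors; see also Ref.~\cite{AFY}.
Barvinok~\cite{Bar} proved a Chebyshev-type bound for Gaussian determinants.
Sharp constants are known for other quantities.
For Euclidean norms, rank-one tensors maximize the even moments~\cite{MA,CSX}, and Galatan~\cite{Gal} bounds integrated tails of a scalar chaos from below by those of one Gaussian variable.
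The sharp results on the CDF itself that we know of concern $N=1$. They are due to Sz\'ekely and Bakirov~\cite{SB} for Euclidean norms and to Lata{\l}a and Oleszkiewicz~\cite{LO} for all norms.

Here we determine the worst case over all normed spaces exactly, for every order and every threshold (Theorem~\ref{thm:cdf}).
The extremal distribution is that of the product raised to a floor, $\max(Z,a)$, which makes small values strictly more likely than $Z$ does after normalization.
The main step is an extension of the S-inequality~\cite{LO} to chaos, in integrated form (Theorem~\ref{thm:S}).
For $N=1$ both theorems follow directly from Ref.~\cite{LO}, so the contribution lies in $N\ge2$.
Afterwards we find the largest factor by which the Chernoff bounds of Ref.~\cite{SSK} can be improved.
The published results that we use are stated in Appendix~\ref{app:tools}.

\subsection{Simple bound}

We begin with the class of random variables and with what a standard conditioning argument gives for it.

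\begin{definition}
The class $\CC_N$ consists of all random variables $W=\Phi(\xi_1,\dots,\xi_N)$, where the $\xi_j$ are independent standard Gaussian vectors of arbitrary finite dimensions and $\Phi$ is a seminorm in each argument when the others are fixed.
\end{definition}

This class contains $Z$, all the suprema above, and all their non-negative multiples.
Expanding in a basis shows that $\Phi$ is continuous and $\Phi(x)\le C\prod_j|x_j|$, so all moments of $W$ are finite.
Moreover, $W$ is the product of $|\xi_1|$ and an independent variable.
Hence it has no atoms in $(0,\infty)$, and it is unbounded unless it vanishes almost surely.
Below, $g$ is a standard Gaussian variable independent of everything else, and $\varphi$ is its density.

\begin{proposition}\label{prop:simple}
Let $1\le q<\infty$ and $W\in\CC_N$ with $\EE W^q=\EE Z^q$.
Then $\EE\psi(W^q)\le\EE\psi(Z^q)$ for every continuous convex $\psi\colon[0,\infty)\to[0,\infty)$.
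\end{proposition}

\begin{proof}
Let $N=1$.
As the means agree, it suffices to show that $D(s)\coloneqq\EE(W^q-s)_+-\EE(|g|^q-s)_+\le0$ for $s\ge 0$.
The function $D$ vanishes at $0$ and at $\infty$.
At a positive maximum we would have $\PP(W^q>s)=\PP(|g|^q>s)$.
The S-inequality then gives $\PP(W^q>y)\le\PP(|g|^q>y)$ for all $y\ge s$, so $D(s)\le0$, a contradiction.

For $N>1$ we integrate out one vector at a time, as in Ref.~\cite{Bar}.
By Minkowski's inequality, $\widetilde W\coloneqq(\EE_{\xi_1}W^q/\EE|g|^q)^{1/q}$ belongs to $\CC_{N-1}$.
The case $N=1$ gives $\EE\psi(W^q)\le\EE\psi(|g|^q\widetilde W^q)$, and the claim follows by induction.
\end{proof}

Taking $q=2$ and $\psi(x)=(x+\varepsilon)^{-\theta}$ with $\varepsilon\to0$ extends the bound
$\PP(Y\le t)\le\inf_{0<\theta<1/2}t^\theta\,\EE Y^{-\theta}$ of \cite[Proposition~1]{SSK} from $Y$ to $W^2$.
This bound is loose.
At $t=\exp(N\,\EE\log g^2)$ it is trivial by Jensen's inequality, whereas $\PP(Y\le t)\to1/2$ as $N\to\infty$.
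Since the indicator of $[0,t]$ is not convex, the exact worst case requires a different argument.

\section{Worst-case cumulative distribution functions}

We write $\|W\|_q=(\EE W^q)^{1/q}$ and $\EE[W;E]=\EE[W\mathbf 1_E]$, and we denote the CDF of $Y$ by $F_Y$.
When the number of factors matters, we write $Z_N$ for $Z$.
Being scale mixtures of $|g|$ and $g^2$, the variables $Z$ and $Y$ have non-increasing densities $f_Z$ and $f_Y$.
The density $2\e^x\varphi(\e^x)$ of $\log|g|$ is bounded, continuous, and log-concave. By Pr\'ekopa's theorem, so is the density of $\log Z$.

For $1\le q<\infty$ the function
\begin{equation}
\varrho_q(a)\coloneqq\frac{a}{\|\max(Z,a)\|_q}=\frac1{\|\max(Z/a,1)\|_q},\qquad a>0,
\end{equation}
is continuous and increases strictly from $0$ to $1$.

\begin{theorem}[Worst-case CDF]\label{thm:cdf}
Let $N\ge1$, $1\le q<\infty$, and $0<r<1$, and let $a$ solve $\varrho_q(a)=r$. Then
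\begin{equation}
\sup\bigl\{\PP(W\le r):\ W\in\CC_N,\ \|W\|_q=1\bigr\}=\PP(Z\le a).
\end{equation}
\end{theorem}

The right-hand side is one of the CDFs computed in Ref.~\cite{SSK}.
For the second moment, the theorem takes the following form.

\begin{corollary}[Comparison with the product]\label{cor:two}
Let $F^*(t)\coloneqq\sup\{\PP(W^2\le t):W\in\CC_N,\ \EE W^2=1\}$.
For $0<t<1$ we have $F^*(t)=F_Y(\tau)$, where $\tau$ is the unique positive solution of
\begin{equation}\label{eq:tau}
\tau=t\Bigl(1+\int_0^\tau F_Y(y)\d y\Bigr).
\end{equation}
In particular, for all $N$,
\begin{equation}\label{eq:sandwich}
F_Y(t)<F^*(t)\le F_Y\Bigl(\frac t{1-t}\Bigr)\le\frac{F_Y(t)}{\sqrt{1-t}}.
\end{equation}
For fixed $N$ and $t\to0$,
\begin{equation}\label{eq:excess}
F^*(t)-F_Y(t)\sim\tfrac13\,t\,F_Y(t)^2 .
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cdf} with $t=r^2$ and $\tau=a^2$.
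Since $\EE\max(Y,\tau)=1+\int_0^\tau F_Y$, the equation $\varrho_2(a)=r$ becomes \eqref{eq:tau}.
It implies $t<\tau\le t(1+\tau)$, which gives the first two inequalities in \eqref{eq:sandwich}.
The third holds because $f_Z$ is non-increasing.

Now let $t\to0$, so that $\tau\sim t$.
By \eqref{eq:leading} in Appendix~\ref{app:tools}, we have $\tau-t\sim\frac23t^2F_Y(t)$.
The monotone density theorem gives $f_Y(\tau)\sim f_Y(t)\sim F_Y(t)/(2t)$.
Multiplying the two estimates yields \eqref{eq:excess}.
\end{proof}

The term of index $k=0,1,2,\dots$ in the power-log series for $F_Y$ is $t^{k+1/2}$ times a polynomial in $\log t$~\cite{SSK}.
The excess \eqref{eq:excess} has order $t^2\log^{2N-2}(1/t)$, so it lies strictly between the terms $k=1$ and $k=2$.
Thus the two truncations studied numerically in Ref.~\cite{SSK} also describe the worst case over all normed spaces, and the next one does not.

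\begin{remark}
Fix $0<t<1$.
By \eqref{eq:sandwich} and Cram\'er's theorem, the smallest possible value of $\PP(W^2>t)$ satisfies
\[
\lim_{N\to\infty}(1-F^*(t))^{1/N}=\min_{p\ge0}\EE|g|^p\approx0.795 .
\]
The Paley--Zygmund inequality with the optimal fourth moment gives only the base $1/3$.
\end{remark}

\begin{remark}
For an $N\times N$ matrix $(c_{ij})$ with non-negative entries and positive permanent, Barvinok's unbiased estimator of the permanent~\cite{Bar} is $\alpha=\det(\sqrt{c_{ij}}\,g_{ij})^2$.
Since $\sqrt\alpha\in\CC_N$, we obtain $\PP(\alpha\le t\,\EE\alpha)\le F_Y(t/(1-t))$ for $0<t<1$.
For the identity matrix this probability equals $F_Y(t)$.
\end{remark}

The upper bound in Theorem~\ref{thm:cdf} is a consequence of the following inequality, which is the central result of this work.

\begin{theorem}[Integrated S-inequality for chaos]\label{thm:S}
Let $W\in\CC_N$ and $a>0$ satisfy $\PP(W\le a)\ge\PP(Z\le a)$. Then
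\begin{equation}\label{eq:S}
\int_s^\infty\PP(W>y)\d y\le\int_s^\infty\PP(Z>y)\d y\qquad\text{for all }s\ge a .
\end{equation}
Consequently, for every non-decreasing convex $\psi\colon[0,\infty)\to\R$,
\begin{equation}\label{eq:icx}
\EE\psi(W)\le\EE\psi(\max(Z,a)).
\end{equation}
For each $N$, $a$, $s$, and $\psi$, both bounds are the best possible.
\end{theorem}

Equality holds in \eqref{eq:S} for $W=Z$.
The sharpness of \eqref{eq:icx} and of Theorem~\ref{thm:cdf} comes from one example.
For $b>0$ and $\xi_1,\dots,\xi_N\in\R^n$, put
\begin{equation}\label{eq:example}
W_{n,b}\coloneqq\max\Bigl(\prod_{j=1}^N|\langle\xi_j,e_1\rangle|,\ b\prod_{j=1}^N\frac{|\xi_j|}{\sqrt n}\Bigr)\in\CC_N .
\end{equation}
This is a supremum of $|\langle A,T\rangle|$ over a set of rank-one tensors.
The first product is a copy of $Z$, and the second tends to $1$ in every $L^q$ as $n\to\infty$.
Hence $W_{n,b}\to\max(Z,b)$ in distribution, with convergence of all moments.

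\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
Suppose that $\|W\|_q=1$ and $\PP(W\le r)>\PP(Z\le a)$.
Then $\PP(W\le r)\ge\PP(Z\le a')$ for some $a'>a$.
Applying \eqref{eq:icx} to $a'W/r$ with $\psi(x)=x^q$ gives $a'/r\le\|\max(Z,a')\|_q$.
This says $\varrho_q(a')\le r=\varrho_q(a)$, which is impossible.

For the lower bound take $b<a$ and put $c\coloneqq r\|\max(Z,b)\|_q$.
Since $\varrho_q(b)<r$, we have $c>b$.
So $c$ is not an atom of $\max(Z,b)$, and
\[
\lim_{n\to\infty}\PP\bigl(W_{n,b}\le r\|W_{n,b}\|_q\bigr)=\PP(\max(Z,b)\le c)=\PP(Z\le c).
\]
Finally, $c\to a$ as $b\to a$.
\end{proof}

To prove Theorem~\ref{thm:S}, we pass to a differential form that is suited to induction.

\begin{proposition}[Differential form]\label{prop:diff}
Let $W\in\CC_N$ and $\theta\ge0$.
If $\EE(W-1)_+=\EE(\theta Z_N-1)_+$, then $\PP(W>1)\ge\PP(\theta Z_N>1)$.
\end{proposition}

We use the function $k_N(\theta)\coloneqq\EE(\theta Z_N-1)_+$.
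It is an increasing bijection of $[0,\infty)$ with a continuous positive derivative on $(0,\infty)$.
Define $J_N\colon[0,\infty)\to[0,\infty)$ by
\begin{equation}\label{eq:J}
J_N(k_N(\theta))\coloneqq\theta k_N'(\theta)=\EE[\theta Z_N;\,\theta Z_N>1]=k_N(\theta)+\PP(\theta Z_N>1).
\end{equation}
Since $\EE[W;W>1]=\EE(W-1)_++\PP(W>1)$, Proposition~\ref{prop:diff} is equivalent to
\begin{equation}\label{eq:diff}
\EE[W;\,W>1]\ge J_N\bigl(\EE(W-1)_+\bigr)\qquad\text{for all }W\in\CC_N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
We may assume that $W$ is not almost surely zero.
For $s>0$ put $\theta(s)\coloneqq s\,k_N^{-1}(\EE(W/s-1)_+)>0$, so that
\begin{equation}\label{eq:theta}
\EE(W-s)_+=\EE(\theta(s)Z-s)_+ .
\end{equation}
Proposition~\ref{prop:diff}, applied to $W/s$, gives
\begin{equation}\label{eq:thetatail}
\PP(W>s)\ge\PP(\theta(s)Z>s).
\end{equation}
As $W$ has no positive atoms, $\theta$ is continuously differentiable.
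Differentiating \eqref{eq:theta} yields
\[
\theta'(s)\,\EE[Z;\,\theta(s)Z>s]=\PP(\theta(s)Z>s)-\PP(W>s)\le0 .
\]
Thus $\theta$ is non-increasing.
By \eqref{eq:thetatail} and the hypothesis, $\PP(\theta(a)Z>a)\le\PP(Z>a)$, so $\theta(a)\le1$.
Hence $\theta(s)\le1$ for $s\ge a$.
Now \eqref{eq:theta} gives $\EE(W-s)_+\le\EE(Z-s)_+$, which is \eqref{eq:S}.

For $0\le s<a$ we have $(W-s)_+\le a-s+(W-a)_+$.
Therefore $\EE(W-s)_+\le\EE(\max(Z,a)-s)_+$ for all $s\ge0$.
Every non-decreasing convex $\psi$ has the form $\psi(x)=\psi(0)+\int_{[0,\infty)}(x-s)_+\d\nu(s)$ with a positive measure $\nu$, and \eqref{eq:icx} follows.

For sharpness, fix $0<\lambda<1$.
Then $\PP(\lambda W_{n,a}\le a)\to\PP(Z\le a/\lambda)$, so $\lambda W_{n,a}$ satisfies the hypothesis for large $n$.
Fatou's lemma gives $\liminf_n\EE\psi(\lambda W_{n,a})\ge\EE\psi(\lambda\max(Z,a))$.
Now let $\lambda\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
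The case $\theta=0$ is trivial, so let $\theta>0$.
For $N=1$ we have $0<\PP(W>1)<1$, and we write this probability as $\PP(\eta|g|>1)$.
The S-inequality gives $\PP(W>y)\le\PP(\eta|g|>y)$ for $y\ge1$.
Integration yields $k_1(\theta)\le k_1(\eta)$.
Hence $\theta\le\eta$, as required.

Let $N\ge2$ and assume \eqref{eq:diff} for $N-1$.
Put $W_x\coloneqq\Phi(x,\xi_2,\dots,\xi_N)\in\CC_{N-1}$ and $u(x)\coloneqq\EE(W_x-1)_+$.
The function $u$ is even, convex, and Lipschitz, and $u(0)=0$.
Since $W_x$ has no atom at $1$, dominated convergence and the induction hypothesis give
\[
v(x)\coloneqq\partial_\lambda u(\lambda x)\big|_{\lambda=1}=\EE[W_x;\,W_x>1]\ge J_{N-1}(u(x)).
\]
By Fubini's theorem,
\begin{align*}
\EE u(\xi_1)&=k_N(\theta)=\EE k_{N-1}(\theta|g|),\\
\EE v(\xi_1)&=\EE[W;\,W>1],\\
\EE J_{N-1}(k_{N-1}(\theta|g|))&=\EE[\theta Z_N;\,\theta Z_N>1]=J_N(k_N(\theta)).
\end{align*}
So \eqref{eq:diff} for $N$ is a consequence of the next lemma.
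\end{proof}

\begin{lemma}[Adding one Gaussian vector]\label{lem:step}
Let $k=k_m$ and $J=J_m$ for some $m\ge1$, and let $\xi$ be a standard Gaussian vector in $\R^n$.
Let $u\colon\R^n\to[0,\infty)$ be even, convex, and Lipschitz with $u(0)=0$.
Suppose that $v(x)\coloneqq\partial_\lambda u(\lambda x)|_{\lambda=1}$ exists and satisfies $v(x)\ge J(u(x))$ for all $x$.
If $\EE u(\xi)=\EE k(\theta|g|)$ with $\theta>0$, then
\[
\EE v(\xi)\ge\EE J(k(\theta|g|)).
\]
\end{lemma}

The proof needs the following property, which is verified in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:J}
For every $m\ge1$, the function $J_m$ is continuous, increasing, and concave on $[0,\infty)$. It is continuously differentiable on $(0,\infty)$, and $J_m(0)=0$.
\end{lemma}

Because $J$ is concave, Jensen's inequality points in the wrong direction for Lemma~\ref{lem:step}.
We therefore combine the assumed bound on $v$ with a second one, obtained from the S-inequality for the sublevel sets of $u$, and choose between them on each range of levels.
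This amounts to a planar isoperimetric problem.
Reducing a product to two dimensions is a classical idea, used for example in the grid isoperimetry of Bollob\'as and Leader~\cite{BL}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $U\coloneqq u(\xi)$, $V\coloneqq v(\xi)$, and $U_0\coloneqq k(\theta|g|)$.
These variables, as well as $J(U)$ and $J(U_0)$, are bounded by multiples of $|\xi|$ or $|g|$ and are thus integrable.
For $w>0$ let
\[
p(w)\coloneqq\PP(U>w),\qquad p_0(w)\coloneqq\PP(U_0>w).
\]
Convexity gives $u(\lambda x)\ge\lambda u(x)$ for $\lambda\ge1$.
So $u$, which is not identically zero, is unbounded and takes each positive value at most once on each ray.
Hence $p$, like $p_0$, is continuous with values in $(0,1)$.

\emph{Step 1: the second bound.}
Define $I$ on $(0,1)$ by $I(\PP(|g|>z))\coloneqq2z\varphi(z)$.
Then $I'(\PP(|g|>z))=z^2-1$, so $I'$ is decreasing.
We claim that for every open interval $C\subseteq(0,\infty)$,
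\begin{equation}\label{eq:coarea}
\EE[V;\,U\in C]\ge\int_CI(p(w))\d w,
\qquad
\EE[J(U_0);\,U_0\in C]=\int_CI(p_0(w))\d w .
\end{equation}
The equality follows from the substitution $w=k(\theta z)$, for which $\mathrm{d}w=J(w)\d z/z$ and $I(p_0(w))=2z\varphi(z)$.

For the inequality, let $h(w)$ be the length of $C\cap(0,w)$, and define $z(w)$ by $p(w)=\PP(|g|>z(w))$.
The set $\{u\le w\}$ is closed, convex, and symmetric.
For $\lambda>1$, the S-inequality with dilation factor $1/\lambda$ gives $\PP(u(\lambda\xi)>w)\ge\PP(|g|>z(w)/\lambda)$.
Integrating over $w\in C$, we find
\[
\EE\,\frac{h(u(\lambda\xi))-h(U)}{\lambda-1}\ge\int_C\frac{\PP(z(w)/\lambda<|g|\le z(w))}{\lambda-1}\d w .
\]
Let $\lambda\downarrow1$.
By Fatou's lemma, the lower limit of the right-hand side is at least $\int_CI(p)$.
The quotient on the left is bounded by a multiple of $|\xi|$ and tends to $V\mathbf 1_{U\in C}$ almost surely.
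Here we use that $U$ has no positive atoms, and that $V=0$ on $\{U=0\}$ because there $\lambda=1$ minimizes $u(\lambda\xi)$.
This proves \eqref{eq:coarea}.

\emph{Step 2: decomposition into ranges of levels.}
Let $C$ run over the connected components of the open set $\{w>0:p(w)\ne p_0(w)\}$, and put
\[
d_C\coloneqq\int_C(p-p_0),\qquad\Delta_C\coloneqq\EE[V;\,U\in C]-\EE[J(U_0);\,U_0\in C].
\]
Each $d_C$ is non-zero, and $\sum_Cd_C=\EE U-\EE U_0=0$ with absolute convergence.
Integration by parts gives
\begin{equation}\label{eq:parts}
\EE[J(U);\,U\in C]-\EE[J(U_0);\,U_0\in C]=\int_CJ'\cdot(p-p_0).
\end{equation}
Indeed, the boundary term $J\cdot(p-p_0)$ vanishes at a finite positive endpoint of $C$ since $p=p_0$ there.
It vanishes at $0$ since $J(0)=0$, and at $\infty$ by the integrability of $J(U)$ and $J(U_0)$.
Identity \eqref{eq:parts} also holds with $(0,\infty)$ in place of $C$.
As $V\ge J(U)$, it follows that
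\begin{equation}\label{eq:total}
\EE V-\EE J(U_0)=\EE[V-J(U)]+\int_0^\infty J'\cdot(p-p_0)\ge\sum_C\Delta_C .
\end{equation}
Moreover, \eqref{eq:parts} and \eqref{eq:coarea} give two bounds for each component:
\begin{align}
\Delta_C&\ge\int_CJ'\cdot(p-p_0),\label{eq:boundJ}\\
\Delta_C&\ge\int_C\bigl(I(p)-I(p_0)\bigr).\label{eq:boundI}
\end{align}

\emph{Step 3: a common multiplier.}
If there are no components, \eqref{eq:total} finishes the proof.
Otherwise there are components of both signs.
Take any $C$ and $D$ with $d_C>0>d_D$.
Let $w_*$ be the right endpoint of whichever lies further left, so that $p(w_*)=p_0(w_*)\eqqcolon p_*$.

If $C$ lies to the left of $D$, put $\sigma\coloneqq J'(w_*)$.
By Lemma~\ref{lem:J}, $J'\ge\sigma$ on $C$ and $J'\le\sigma$ on $D$.
Hence $J'\cdot(p-p_0)\ge\sigma(p-p_0)$ on both intervals.

If $C$ lies to the right of $D$, put $\sigma\coloneqq I'(p_*)$.
Then $p_0<p\le p_*$ on $C$ and $p_*\le p<p_0$ on $D$.
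Since $I'$ is decreasing, $I(p)-I(p_0)\ge\sigma(p-p_0)$ on both intervals.

Using \eqref{eq:boundJ} in the first case and \eqref{eq:boundI} in the second, we get $\Delta_C\ge\sigma d_C$ and $\Delta_D\ge\sigma d_D$.
Thus
\[
\frac{\Delta_C}{d_C}\ge\frac{\Delta_D}{d_D}\qquad\text{whenever }d_C>0>d_D .
\]
Consequently $\sigma_*\coloneqq\inf\{\Delta_C/d_C:d_C>0\}$ is finite, and $\Delta_C\ge\sigma_*d_C$ for every component of either sign.
So $\sum_C\Delta_C\ge\sigma_*\sum_Cd_C=0$, and \eqref{eq:total} gives the claim.
\end{proof}

Theorem~\ref{thm:S} also bounds the far tail pointwise, by a device due to Pinelis~\cite{Pin}.

\begin{corollary}[Tail bound from one quantile]
Let $W$ and $a$ be as in Theorem~\ref{thm:S}.
Let $b>0$ and $\beta\coloneqq bf_Z(b)/\PP(Z>b)$, and suppose that $(1-1/\beta)b\ge a$. Then
\[
\PP(W>b)\le(1-1/\beta)^{-\beta}\,\PP(Z>b).
\]
For fixed $N$ and $a$, the condition holds for all large $b$, and the factor tends to $\e$ as $b\to\infty$.
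\end{corollary}

\begin{proof}
The function $x\mapsto\PP(Z>\e^x)$ is log-concave, so $\PP(Z>y)\le\PP(Z>b)(y/b)^{-\beta}$ for all $y>0$.
The condition forces $\beta>1$.
For $s=(1-1/\beta)b$ we have $b-s=s/(\beta-1)$.
Markov's inequality and \eqref{eq:S} give
\[
\PP(W>b)\le\frac{\EE(Z-s)_+}{b-s}\le\PP(Z>b)\,(s/b)^{-\beta}.
\]
By log-concavity $\beta$ is non-decreasing in $b$, and it is unbounded because all moments of $Z$ are finite.
\end{proof}

\section{Sums and Chernoff bounds}

Fix $1\le q<\infty$ and $M\ge1$, put $\mu\coloneqq\EE Z^q$, and let $Z^{(1)},\dots,Z^{(M)}$ be independent copies of $Z$.
For $t>0$ define
\[
H(t)\coloneqq\PP\Bigl(\sum_{j=1}^M(Z^{(j)})^q\le t\Bigr),
\qquad
B(t)\coloneqq\inf_{\theta>0}\e^{\theta t}\bigl[\EE\,\e^{-\theta Z^q}\bigr]^M .
\]
For $q=2$ and $q=1$, the function $B$ is the optimized Chernoff bound that is expressed through Meijer G-functions in \cite[Section~3]{SSK}.
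Let $H^*(t)$ be the supremum of $\PP(\sum_{j=1}^MW_j^q\le t)$ over independent $W_j\in\CC_N$ with $\EE W_j^q=\mu$.
Finally, put $\kappa(m)\coloneqq\Gamma(m+1)(\e/m)^m$, so that $\kappa(m)\sim\sqrt{2\pi m}$ for large $m$.

\begin{proposition}[Loss in the Chernoff bounds]\label{prop:chernoff}
Let $m=M/q$. For all $N$ and all $t>0$,
\begin{equation}\label{eq:chernoff}
\frac{B(t)}{\kappa(m)}\le H(t)\le H^*(t)\le B(t).
\end{equation}
For $0<t<\mu$, moreover,
\begin{equation}\label{eq:sums}
H^*(t)\le H\Bigl(\frac t{1-t/\mu}\Bigr).
\end{equation}
For fixed $N$, $M$, and $q$, both $B(t)/H(t)$ and $B(t)/H^*(t)$ tend to $\kappa(m)$ as $t\to0$.
\end{proposition}

We need one more lemma, which is also proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:H}
The function $x\mapsto\log H(\e^x)$ is concave and strictly increasing, and its slopes are at most $M/q$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:chernoff}]
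The middle inequality in \eqref{eq:chernoff} holds because $Z\in\CC_N$.
The last one is Chernoff's inequality combined with Proposition~\ref{prop:simple} for $\psi(x)=\e^{-\theta x}$.
For the first, Lemma~\ref{lem:H} provides $b\in(0,m]$ such that $H(y)\le H(t)(y/t)^b$ for all $y>0$.
Hence
\[
L(\theta)\coloneqq\bigl[\EE\,\e^{-\theta Z^q}\bigr]^M=\int_0^\infty\theta\e^{-\theta y}H(y)\d y\le H(t)\,\Gamma(b+1)(\theta t)^{-b}.
\]
The choice $\theta=b/t$ gives $B(t)\le\kappa(b)H(t)$.
The function $\kappa$ is increasing, because convexity of $\log\Gamma$ gives $(\log\Gamma)'(b+1)\ge\log b$.
So $\kappa(b)\le\kappa(m)$.

Next, let $W\in\CC_N$ with $\EE W^q=\mu$, and let $t<\mu$.
Theorem~\ref{thm:cdf} gives $\PP(W^q\le t)\le\PP(Z^q\le\tau)$, where
\[
\tau=\frac t\mu\,\EE\max(Z^q,\tau)\le\frac t\mu(\mu+\tau).
\]
Thus $W^q$ stochastically dominates $\chi(Z^q)$, where $\chi(y)\coloneqq y/(1+y/\mu)$.
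Since $\chi$ is subadditive, $\sum_jW_j^q$ stochastically dominates $\chi(\sum_j(Z^{(j)})^q)$.
This is \eqref{eq:sums}.
Together with Lemma~\ref{lem:H}, it shows that $H^*(t)/H(t)\to1$ as $t\to0$.

By \eqref{eq:leading}, the CDF of $Z^q$ is regularly varying at $0$ with index $1/q$.
Applying Karamata's theorem first to $Z^q$ and then to the sum gives
\[
\lim_{t\to0}\frac{\e^\lambda L(\lambda/t)}{H(t)}=\Gamma(m+1)\,\e^\lambda\lambda^{-m}\qquad\text{for every }\lambda>0 .
\]
The functions on the left are convex in $\lambda$, and their infimum is $B(t)/H(t)$.
The limit has its unique minimum $\kappa(m)$ at the interior point $\lambda=m$.
Therefore the infima converge to $\kappa(m)$.
\end{proof}

\section{Conclusion and outlook}

One quantile of the norm of a decoupled Gaussian chaos bounds all its increasing convex moments, and the optimal bound is given by a product of Gaussian variables raised to a floor.
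This determines the worst-case CDF in normed spaces under any moment normalization with $1\le q<\infty$.
For the second moment and $t<1$, the CDF computed in Ref.~\cite{SSK} becomes a universal upper bound once $t$ is replaced by $t/(1-t)$, and \eqref{eq:tau} gives the smallest replacement that works.
The optimized Chernoff bounds of Ref.~\cite{SSK} can be improved by at most the factor $\kappa(M/q)$.

We have not proved the pointwise version of Theorem~\ref{thm:S}, namely $\PP(W>s)\le\PP(Z>s)$ for all $s\ge a$, when $N\ge2$.
It would extend Theorem~\ref{thm:cdf} to $0<q<1$.
Our induction does not reach it, because the sublevel sets of $x\mapsto\PP(W_x>1)$ need not be convex.
Also, the example \eqref{eq:example} uses a non-Euclidean norm and growing dimension.
For scalar chaos, or in a fixed dimension, our results only place the worst case between $F_Y(t)$ and $F^*(t)$.

\begin{thebibliography}{99}

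\bibitem{SSK} \v Z.~Stojanac, D.~Suess, and M.~Kliesch, \emph{On products of Gaussian random variables}, arXiv:1711.10516 (2017).

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. \textbf{8}, 233 (2001).

\bibitem{BK} Z.~Bujanovi\'c and D.~Kressner, \emph{Norm and trace estimation with random rank-one vectors}, SIAM J. Matrix Anal. Appl. \textbf{42}, 202 (2021).

\bibitem{HP} X.~Hu and G.~Paouris, \emph{Small ball probabilities for simple random tensors}, arXiv:2403.20192 (2024).

\bibitem{AFY} E.~Abakumov, O.~Friedland, and Y.~Yomdin, \emph{Product-profile anti-concentration for block-structured multi-affine polynomials}, arXiv:2609.19473 (2026).

\bibitem{Bar} A.~Barvinok, \emph{A simple polynomial time algorithm to approximate the permanent within a simply exponential factor}, arXiv:math/9704218 (1997).

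\bibitem{MA} R.~A.~Meyer and H.~Avron, \emph{Hutchinson's estimator is bad at Kronecker-trace-estimation}, arXiv:2309.04952 (2023).

\bibitem{CSX} Y.~Chen, H.~Sun, and M.~Xi, \emph{Quaternion Gaussian probes for tensor Frobenius-norm estimation}, arXiv:2610.12534 (2026).

\bibitem{Gal} A.~Galatan, \emph{Sharp moment comparisons for Gaussian chaoses}, arXiv:2612.29892 (2026).

\bibitem{SB} G.~J.~Sz\'ekely and N.~K.~Bakirov, \emph{Extremal probabilities for Gaussian quadratic forms}, Probab. Theory Related Fields \textbf{126}, 184 (2003).

\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz, \emph{Gaussian measures of dilatations of convex symmetric sets}, Ann. Probab. \textbf{27}, 1922 (1999).

\bibitem{BL} B.~Bollob\'as and I.~Leader, \emph{Compressions and isoperimetric inequalities}, J. Combin. Theory Ser. A \textbf{56}, 47 (1991).

\bibitem{Pin} I.~Pinelis, \emph{Optimal tail comparison based on comparison of moments}, in High Dimensional Probability, Progr. Probab. \textbf{43} (Birkh\"auser, 1998), p.~297.

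\bibitem{Pre} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels, \emph{Regular Variation} (Cambridge University Press, 1987).

\end{thebibliography}

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendix~\ref{app:tools} states the results quoted from the literature. Appendix~\ref{app:proofs} contains the two remaining proofs.

\subsection{The S-inequality and other tools}\label{app:tools}

\begin{itemize}
\item \emph{S-inequality}~\cite{LO}.
Let $\xi$ be a standard Gaussian vector in $\R^n$.
Let $K\subseteq\R^n$ be closed, convex, and symmetric, with $\PP(\xi\in K)=\PP(|g|\le z)$ for some $0<z<\infty$. Then
\[
\PP(\xi\in\lambda K)\ge\PP(|g|\le\lambda z)\qquad\text{for }\lambda\ge1,
\]
and the reverse inequality holds for $0<\lambda\le1$.

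\item \emph{Pr\'ekopa's theorem}~\cite{Pre}.
Integrating a log-concave function over some of its variables gives a log-concave function of the others.
In particular, convolution preserves log-concavity.

\item \emph{Karamata's theorem and the monotone density theorem}~\cite[Section~1.7]{BGT}.
Let $R\ge0$ be a random variable and $m>0$.
The CDF of $R$ is regularly varying at $0$ with index $m$ if and only if its Laplace transform is regularly varying at $\infty$ with index $-m$.
In that case $\EE\,\e^{-R/t}\sim\Gamma(m+1)\PP(R\le t)$ as $t\to0$.
If in addition $R$ has a monotone density $f$, then $tf(t)\sim m\,\PP(R\le t)$.

\item \emph{Leading term of the power-log series}~\cite[Section~2]{SSK}.
For fixed $N$ and $t\to0$,
\begin{equation}\label{eq:leading}
F_Y(t)\sim\frac{2}{(2\pi)^{N/2}(N-1)!}\,\sqrt t\,\log^{N-1}(1/t).
\end{equation}
\end{itemize}

\subsection{Proofs of Lemmas}\label{app:proofs}

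\begin{proof}[Proof of Lemma~\ref{lem:J}]
Continuity and $J_m(0)=0$ follow from \eqref{eq:J}.
Let $f$ be the continuous log-concave density of $\log Z_m$, and put $K(x)\coloneqq k_m(\e^x)$.
By \eqref{eq:J},
\[
K'(x)=\int_0^\infty\e^yf(y-x)\d y=K(x)+\PP(\log Z_m>-x).
\]
The first expression is log-concave in $x$ by Pr\'ekopa's theorem.
The second shows that $K'$ is continuously differentiable, with $K''(x)=K'(x)+f(-x)>0$.
Since $J_m(K(x))=K'(x)$, we obtain $J_m'(K(x))=K''(x)/K'(x)$.
This is positive, continuous, and non-increasing in $x$.
As $K$ increases from $0$ to $\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
The vector $(\log Z^{(1)},\dots,\log Z^{(M)})$ has a positive log-concave density, and the set
\[
\Bigl\{(y,x)\in\R^M\times\R:\ \log\sum_{j=1}^M\e^{qy_j}\le x\Bigr\}
\]
is convex.
By Pr\'ekopa's theorem, $x\mapsto H(\e^x)$ is log-concave.
It is strictly increasing because the density is positive.
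Finally, let $E\coloneqq\{z\in(0,\infty)^M:\sum_jz_j^q\le t\}$ and $\lambda\ge1$.
Since $f_Z$ is non-increasing,
\[
H(\lambda t)=\lambda^{M/q}\int_E\prod_{j=1}^Mf_Z(\lambda^{1/q}z_j)\d z\le\lambda^{M/q}H(t),
\]
which is the bound on the slopes.
\end{proof}

\end{document}
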